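\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand\nat{\mathbb{N}}
\newcommand\dc{\mathop{\downarrow}\nolimits}
\newcommand\lub{\operatorname{lub}}
\newcommand\cl{\operatorname{cl}}
\newcommand\dom{\operatorname{dom}}
\newcommand\Pfx{\operatorname{Pfx}}
\newcommand\Cover{\mathit{Cover}}
\newcommand\Sys{\mathfrak{S}}
\newcommand\Xys{\mathfrak{X}}
\newcommand\Aut{\mathcal{A}}
\newcommand\Clover{\mathbf{Clover}}

\begin{document}

\title[Termination of the Clover Procedure]{Termination of the Clover
  Procedure on Complete WSTS: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

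\begin{abstract}
  Finkel and Goubault-Larrecq showed that their Clover procedure
  terminates on an $\infty$-effective complete WSTS exactly when the
  system, with its initial state, is clover-flattable, and that the
  weak, ordinary and strong forms of this property agree.  We give a
  short, self-contained proof of the whole theorem.  The hard direction
  comes down to one observation: if a fair infinite execution produces a
  state but never dominates its orbit under some loop, then that orbit
  is infinite and has no increasing pair.  We do not need to describe
  the closure of an orbit, or to know that the clover is finite.
\end{abstract}

\maketitle

\section{Introduction}

\subsection*{Context}

A forward analysis of a well-structured transition system (WSTS) looks
for a finite description of the \emph{cover}, the set of states lying
below some reachable state.  The procedure $\Clover_\Sys$ of Finkel and
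Goubault-Larrecq \cite{FG12} does this for complete WSTS, whose state
spaces contain limits.  It keeps a finite set of states, enlarges it by
accelerating loops in a fair order, and stops when the downward closure
of that set is stable under the transitions.  It may run forever.  The
main theorem of \cite{FG12}, Theorem~5.21 there, says that on an
$\infty$-effective complete WSTS the procedure stops if and only if the
system is \emph{clover-flattable} from its initial state, in any one of
three senses.  Roughly, some system without nested loops must map into
the given one and yield the same cover, up to limits.

\subsection*{State of the Art}

Accelerating increasing loops goes back to Karp and Miller \cite{KM69},
and to Finkel \cite{Fin90} for WSTS.  The link between termination,
flattenings and languages of the form $w_1^* \cdots w_k^*$ \cite{GS64}
is due to Bardin, Finkel, Leroux and Schnoebelen \cite{BFLS05}.  In
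their setting, accelerating a loop returns the whole orbit of a state.
A lub-acceleration returns a single state, which need not be above the
orbit, and this is the source of the difficulty in \cite{FG12}.

The termination theorem is recalled in \cite{CFS16,BFG20}, but the only
proof we know of is the original one.  It splits an orbit into
singletons and chains indexed by arithmetic progressions, chosen by a
double minimization, and computes the closure of the orbit from these
pieces \cite[Lemma~5.19]{FG12}.  It then shows that the procedure
produces the exact limit of each piece, and compares the result with the
clover of the flat system \cite[Proposition~5.20]{FG12}.  For the
converse, it traces the history of each element of the output and
approximates it inside an open set \cite[Lemma~5.17,
Proposition~5.18]{FG12}.  Both directions rest on the representation of
the closed cover by a finite clover \cite[Proposition~3.7]{FG12}, which
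uses Zorn's Lemma and the description of closures in continuous dcpos.

\subsection*{Our Contribution}

We prove the same theorem, under the same hypotheses
(Theorem~\ref{thm:main}), without any of these results.  We do not ask
which limits the procedure produces, but only which sets it eventually
\emph{dominates}.  Domination is preserved by finite unions and by
transitions.  As a result, a computed state whose orbit is not dominated
cannot be accelerated, so its successor is computed too and has the same
defect.  This contradicts well-ordering at once (Lemma~\ref{lem:key}).
The converse follows from a loop invariant that lists the accelerated
words in the order they were chosen (Lemma~\ref{lem:inv}).  These two
lemmas characterize termination in Section~\ref{sec:proc}, and
Section~\ref{sec:flat} only unfolds the definitions of flattability.

Several ingredients are borrowed.  The intermediate condition
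\eqref{eq:B} below adapts the approach of \cite{BFLS05} to closures.
Finding an increasing pair in an orbit, accelerating a power of the loop
and sorting exponents by residue are ideas of \cite{FG12}, as is the use
of non-increasing steps to obtain exact iterates.  Lemma~\ref{lem:inv}
does the work of \cite[Proposition~5.3 and Lemma~5.17]{FG12}; see also
\cite[Lemma~6]{CFS16}.  Passing a defect from a state to a successor
until an increasing pair appears is a familiar pattern, applied to trace
unboundedness in \cite[Section~3.2]{CFS16}.

\section{Preliminaries}

The notions are those of \cite{FG12}, in a notation where words act on
states.

\subsection{Posets, Dcpos}

For a subset $E$ of a poset, $\dc E$ is the set of elements below some
element of $E$.  The poset is a \emph{wpo} if every infinite sequence
$x_0, x_1, \ldots$ has an increasing pair, that is, $x_i \leq x_j$ for
some $i<j$.  It is a \emph{dcpo} if each directed subset $D$ has a least
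upper bound $\lub D$.  In a dcpo, write $x \ll y$ if $x \in \dc D$
whenever $D$ is directed and $y \leq \lub D$.  The dcpo is
\emph{continuous} if each set $\{x \mid x \ll y\}$ is directed with
least upper bound $y$.  We need this last notion only to state the
hypotheses.

Dcpos carry the Scott topology \cite{AJ94}.  A set is \emph{closed} if
it is downward-closed and contains the least upper bounds of its
directed subsets.  We write $\cl(E)$ for the closure of $E$.  Note that
$\cl(\dc E) = \cl(E)$, and that $\dc E$ is closed when $E$ is finite.

For a partial map $h$, let $h\langle E\rangle$ be the image of $E \cap
\dom h$.  Call $h$ \emph{partial monotonic} if it is monotonic on an
upward-closed domain; then $h\langle \dc E\rangle \subseteq \dc h\langle
E\rangle$.  Between dcpos, call it \emph{partial continuous} if in
addition $\dom h$ is open and $h$ preserves the least upper bounds of
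directed subsets of $\dom h$.  The next fact is standard.

\begin{lem}
  \label{lem:cont}
  If $h$ is partial continuous, then $h\langle \cl(E)\rangle \subseteq
  \cl(h\langle E\rangle)$.
\end{lem}
\begin{proof}
  Let $U$ be the complement of $\cl(h\langle E\rangle)$.  The set
  $h^{-1}(U)$ is upward-closed.  If it contains $\lub D$, with $D$
  directed, then $D \cap \dom h$ is non-empty, hence cofinal in $D$.  So
  $\lub h\langle D\rangle = h(\lub D) \in U$, and $D$ meets $h^{-1}(U)$.
  Thus $h^{-1}(U)$ is open.  It misses $E$, so it misses $\cl(E)$.
\end{proof}

\subsection{Complete WSTS}

An \emph{ordered system} $\Sys = (S, F, \leq)$ consists of a poset $S$
of states and a finite set $F$ of partial monotonic maps from $S$ to
$S$, the transitions.  It is a (functional) \emph{WSTS} if $S$ is a wpo.
It is \emph{complete} if $S$ is both a wpo and a continuous dcpo, and
all transitions are partial continuous.

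A word $w \in F^*$ denotes the composite of its letters, applied from
left to right, and $s \cdot w$ is its value at $s$.  We say that $w$ is
\emph{fireable} from $s$ if this value is defined.  An inequality
involving $s \cdot w$ asserts in particular that it is defined.  For $E
\subseteq S$ and $K \subseteq F^*$, let $E \cdot K$ be the set of all
defined values $s \cdot w$ with $s \in E$ and $w \in K$.  We drop the
braces around singletons.  Working letter by letter, we get
\begin{equation}
  \label{eq:mono}
  (\dc E) \cdot K \subseteq \dc (E \cdot K)
\end{equation}
in every ordered system and, by Lemma~\ref{lem:cont},
\begin{equation}
  \label{eq:cont}
  \cl(E) \cdot K \subseteq \cl(E \cdot K)
\end{equation}
in every complete one.  The \emph{cover} of $s$ is $\Cover_\Sys(s) = \dc
(s \cdot F^*)$.  In a complete system its closure is $\cl(s \cdot F^*)$,
and the maximal elements of that closure form the \emph{clover} of $s$.
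An \emph{rlre} (restricted linear regular expression) is a language
$w_1^* \cdots w_k^*$, where $k \geq 0$ and the $w_i$ are words.

\begin{defi}[Lub-acceleration]
  Let $\Sys$ be complete and $g \in F^*$.  For $a \in \dom g$, put
  \[
    g^\infty(a) =
    \begin{cases}
      \lub (a \cdot g^*) & \text{if } a \leq a \cdot g, \\
      a \cdot g & \text{otherwise.}
    \end{cases}
  \]
\end{defi}

In the first case all the $a \cdot g^i$ are defined and form a chain, by
monotonicity.  The test is written $a < a \cdot g$ in \cite{FG12}; this
defines the same map, since both formulas give $a$ when $a = a \cdot g$.
In either case,
\begin{equation}
  \label{eq:acc}
  a \cdot g \leq g^\infty(a)
  \qquad\text{and}\qquad
  g^\infty(a) \in \cl(a \cdot g^*).
\end{equation}
The system is \emph{$\infty$-effective} if the ordering and the domains
of the transitions are decidable, and the transitions and all maps
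$g^\infty$ are computable.  This makes the procedure below executable,
and plays no other role.

\section{The Clover Procedure}
\label{sec:proc}

Fix an $\infty$-effective complete WSTS $\Sys = (S, F, \leq)$ and a
state $s_0$, and let $R = s_0 \cdot F^*$ be the reachability set.  The
procedure of \cite{FG12} is as follows.
\begin{center}
  \begin{tabular}{l}
    \textbf{Procedure} $\Clover_\Sys(s_0)$: \\
    1. $A \leftarrow \{s_0\}$; \\
    2. \textbf{while} $A \cdot F \not\subseteq \dc A$ \textbf{do} \\
    \qquad pick $g \in F^*$ and $a \in A \cap \dom g$, and add
    $g^\infty(a)$ to $A$; \\
    3. \textbf{return} the maximal elements of $A$.
  \end{tabular}
\end{center}
Let $(g_n, a_n)$ be the pair picked in the $n$th iteration, and $A_n$
the value of $A$ after $n$ iterations.  The sets $A_0 \subseteq A_1
\subseteq \cdots$ are finite.  Executions are required to be
\emph{fair}: in an infinite execution, each pair $(g,a)$ with $a \in A_m
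\cap \dom g$ is picked at some iteration after the $m$th.  Dovetailing
over these countably many pairs shows that a fair execution exists.

\subsection{Executions and Bounded Languages}

We compare the sets $A_n$ with the sets $s_0 \cdot L$, where $L$ is an
rlre.  One direction uses only the continuity of the transitions.

\begin{lem}
  \label{lem:inv}
  In every execution, $A_n \subseteq \cl(s_0 \cdot g_1^* \cdots g_n^*)$.
  In particular, $A_n \subseteq \cl(R)$.
\end{lem}
\begin{proof}
  This is clear for $n=0$.  By \eqref{eq:acc}, $A_{n+1} \subseteq
  \cl(A_n \cdot g_{n+1}^*)$.  By induction and \eqref{eq:cont}, $A_n
  \cdot g_{n+1}^*$ lies in the closed set $\cl(s_0 \cdot g_1^* \cdots
  g_{n+1}^*)$.
\end{proof}

For the other direction, it is not enough to accelerate the words of $L$
one after the other.  Take $g(x,y) = (y, x+1)$ on $(\nat \cup
\{\omega\})^2$.  Consecutive states of the orbit $(2,0), (0,3), (3,1),
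(1,4), \ldots$ are incomparable, so $g^\infty$ merely moves one step
along it.  Nor is $g^\infty$ monotonic, since $g^\infty(0,0) =
(\omega,\omega)$.  The next lemma gets around this, and is the heart of
the proof.

\begin{lem}[Domination]
  \label{lem:key}
  In an infinite execution, for every rlre $L$ over $F$ there is an $n$
  such that $s_0 \cdot L \subseteq \dc A_n$.
\end{lem}
\begin{proof}
  By fairness, $A_\infty = \bigcup_n A_n$ is stable under every map
  $g^\infty$.  Call a set \emph{dominated} if it lies in some $\dc A_n$,
  or equivalently, in the downward closure of a finite subset of
  $A_\infty$.  Finite unions of dominated sets are dominated.  If $E$ is
  dominated, then so is $E \cdot w$ for every word $w$, because $(\dc
  A_n) \cdot w \subseteq \dc w^\infty\langle A_n\rangle$ by
  \eqref{eq:mono} and \eqref{eq:acc}.

  Fix $g \in F^*$.  Call a state $a$ \emph{bad} if $a \in A_\infty$ and
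  $a \cdot g^*$ is not dominated.  A bad state $a$ has two properties.
  \begin{enumerate}[(i)]
  \item \emph{There is no $p \geq 1$ with $a \leq a \cdot g^p$.}
    Otherwise $E = a \cdot (g^p)^*$ lies below $(g^p)^\infty(a) \in
    A_\infty$, and so $a \cdot g^* = \bigcup_{r<p} E \cdot g^r$ is
    dominated.
  \item \emph{The state $a \cdot g$ is defined and bad.}  It is defined,
    or else $a \cdot g^* = \{a\}$ would be dominated.  By (i), it equals
    $g^\infty(a)$, so it is in $A_\infty$.  Its orbit is not dominated,
    since $a \cdot g^* = \{a\} \cup (a \cdot g) \cdot g^*$.
  \end{enumerate}
  If $a$ were bad, then $a, a \cdot g, a \cdot g^2, \ldots$ would all be
  defined and bad by (ii), and this sequence would have no increasing
  pair by (i).  As $S$ is a wpo, no state is bad.

  Hence each finite union $A_n \cdot g^* = \bigcup_{a \in A_n} a \cdot
  g^*$ is dominated.  By \eqref{eq:mono}, $E \cdot g^*$ is then
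  dominated whenever $E$ is.  For $L = w_1^* \cdots w_k^*$, start from
  $\{s_0\}$ and apply this with $g = w_1, \ldots, w_k$ in turn.
\end{proof}

\subsection{Termination and Correctness}

Termination is governed by the following condition:
\begin{equation}
  \label{eq:B}
  R \subseteq \cl(s_0 \cdot L) \quad\text{for some rlre $L$ over $F$.}
  \tag{B}
\end{equation}

\begin{prop}
  \label{prop:term}
  If some execution of $\Clover_\Sys(s_0)$ terminates, then \eqref{eq:B}
  holds.  If \eqref{eq:B} holds, then every execution terminates.
\end{prop}
\begin{proof}
  Suppose that an execution stops with $A_n \cdot F \subseteq \dc A_n$.
  Then $\dc A_n$ contains $s_0$ and is stable under $F$, by
  \eqref{eq:mono}.  With Lemma~\ref{lem:inv}, this gives
  \[
    R \subseteq \dc A_n \subseteq \cl(s_0 \cdot g_1^* \cdots g_n^*).
  \]

  Now let $L$ witness \eqref{eq:B}, and suppose that some execution is
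  infinite.  By Lemma~\ref{lem:key}, $s_0 \cdot L \subseteq \dc A_n$ for
  some $n$.  As $\dc A_n$ is closed, it contains $\cl(s_0 \cdot L)$,
  hence $\cl(R)$.  By Lemma~\ref{lem:inv} and \eqref{eq:cont},
  \[
    A_n \cdot F \subseteq \cl(R) \cdot F \subseteq \cl(R \cdot F)
    \subseteq \cl(R) \subseteq \dc A_n .
  \]
  So the loop exits after $n$ iterations, a contradiction.
\end{proof}

We may therefore say that $\Clover_\Sys(s_0)$ \emph{terminates} without
naming an execution.  Correctness is a by-product: on exit, the closed
set $\dc A_n$ lies between $R$ and $\cl(R)$, so it equals $\cl(R)$, and
the output is the clover.

\begin{remark}
  \label{rem:fac}
  Proposition~\ref{prop:term} holds for partial continuous transitions
  on any dcpo without infinite antichains.  (This weakening of
  well-ordering is the one studied for coverability in \cite{BFM17}.)
  Indeed, we never used that $S$ is a continuous dcpo, and we used
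  well-ordering only to exclude bad states.  A bad state $a$ cannot
  satisfy $a \cdot g^p \leq a$ with $p \geq 1$ either: we would have $a
  \cdot (g^p)^* \subseteq \dc a$ by \eqref{eq:mono}, and could conclude
  as in (i).  So the orbit of a bad state is an infinite antichain.  The
  hypothesis on antichains cannot be dropped.  On $\nat$ ordered by
  equality, with the successor map as sole transition, \eqref{eq:B}
  holds and no execution stops.
\end{remark}

\section{Flattable Systems}
\label{sec:flat}

\subsection{Clover-Flattability}

We keep $\Sys$, $s_0$ and $R$ as above.  What remains is to check that
each of the three notions of flattability in \cite{FG12} restates
\eqref{eq:B}.

\begin{defi}[Flattening]
  A \emph{flattening} of $\Sys$ is a triple $(\Sys_1, s_1, \varphi)$,
  where $\Sys_1 = (S_1, F_1, \leq_1)$ is an ordered system with initial
  state $s_1$, and:
  \begin{enumerate}[(1)]
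  \item the set $T$ of words fireable from $s_1$ is contained in an rlre
    over $F_1$;
  \item $\varphi$ maps $S_1$ to $S$ and $F_1$ to $F$, and whenever $s
    \cdot f$ is defined, with $s \in S_1$ and $f \in F_1$, the state
    $\varphi(s) \cdot \varphi(f)$ is defined and equals $\varphi(s \cdot
    f)$.
  \end{enumerate}
  It is \emph{monotonic} if $\varphi$ is monotonic on states.  It is
  \emph{continuous} if $\Sys_1$ is complete and $\varphi$ is continuous
  on states.
\end{defi}

Extend $\varphi$ to words letter by letter.  For a continuous
flattening, we abbreviate
\[
  C(\Sys_1, s_1, \varphi) =
  \cl\bigl(\varphi\langle \cl(\Cover_{\Sys_1}(s_1))\rangle\bigr).
\]
The inner closure is $\cl(s_1 \cdot T)$.  So Lemma~\ref{lem:cont},
followed by condition~(2), gives
\begin{equation}
  \label{eq:image}
  C(\Sys_1, s_1, \varphi) = \cl(\varphi\langle s_1 \cdot T\rangle)
  = \cl(\varphi(s_1) \cdot \varphi\langle T\rangle).
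\end{equation}

Let $L$ be an rlre over $F$, and $\Pfx(L)$ the set of prefixes of its
words.  An \emph{rl-automaton} for $L$ is a deterministic finite
automaton $\Aut = (F, Q, \delta, q_0)$, with $\delta$ partial and all
states final, that recognizes $\Pfx(L)$.  One exists, since $\Pfx(L)$ is
regular, non-empty and prefix-closed: take any deterministic automaton
for it and delete the non-final states.

The \emph{synchronized product} $\Sys \times \Aut$ has state space $S
\times Q$, where $Q$ is ordered by equality.  For each $f \in F$ that
labels an edge of $\Aut$, it has the transition $(s,q) \mapsto (s \cdot
f, \delta(q,f))$, defined when both components are.  The projection
$\pi_1$ sends this transition to $f$, and the state $(s,q)$ to $s$.

\begin{lem}
  \label{lem:prod}
  If $\Aut$ is an rl-automaton for $L$, then $(\Sys \times \Aut, (s_0,
  q_0), \pi_1)$ is a continuous flattening of $\Sys$, and
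  \[
    C(\Sys \times \Aut, (s_0, q_0), \pi_1) = \cl(s_0 \cdot \Pfx(L)).
  \]
\end{lem}
\begin{proof}
  The poset $S \times Q$ is a finite disjoint union of copies of $S$,
  and each of its directed subsets lies in one copy.  So it is a wpo and
  a continuous dcpo, the transitions are partial continuous, and $\pi_1$
  is continuous.  Condition~(2) holds by construction.

  Name each transition by its projection.  Then $T$ consists of the
  words of $\Pfx(L)$ that are fireable from $s_0$.  If $L = w_1^* \cdots
  w_k^*$ and $u_1, \ldots, u_m$ are all the prefixes of the $w_i$, then
  $T \subseteq w_1^* \cdots w_k^* u_1^* \cdots u_m^*$, which is
  condition~(1).  The formula follows from \eqref{eq:image}.
\end{proof}

\begin{defi}[Clover-Flattable {\cite[Definitions~5.11, 5.12, 5.15]{FG12}}]
  \label{defn:flattable}
  Recall that $\cl(\Cover_\Sys(s_0)) = \cl(R)$.  The pair $(\Sys, s_0)$
  is:
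  \begin{enumerate}[(1)]
  \item \emph{clover-flattable} if some continuous flattening satisfies
    $\varphi(s_1) = s_0$ and $\cl(R) = C(\Sys_1, s_1, \varphi)$;
  \item \emph{weakly clover-flattable} if some continuous flattening
    satisfies $\varphi(s_1) \leq s_0$ and $\cl(R) \subseteq C(\Sys_1,
    s_1, \varphi)$;
  \item \emph{strongly clover-flattable} if $\cl(R) = C(\Sys \times
    \Aut, (s_0, q_0), \pi_1)$ for some rl-automaton $\Aut$ with initial
    state $q_0$.
  \end{enumerate}
\end{defi}

\begin{prop}
  \label{prop:flat}
  Each of these three properties is equivalent to \eqref{eq:B}.
\end{prop}
\begin{proof}
  Lemma~\ref{lem:prod} shows that (3) implies (1), and (1) trivially
  implies (2).

  Assume (2), with $T \subseteq w_1^* \cdots w_k^*$, and put $L =
  \varphi(w_1)^* \cdots \varphi(w_k)^*$.  By \eqref{eq:image} and
  \eqref{eq:mono}, $R \subseteq \cl(\varphi(s_1) \cdot L) \subseteq
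  \cl(s_0 \cdot L)$, which is \eqref{eq:B}.

  If $L$ witnesses \eqref{eq:B}, then $\cl(R) \subseteq \cl(s_0 \cdot L)
  \subseteq \cl(s_0 \cdot \Pfx(L)) \subseteq \cl(R)$.  By
  Lemma~\ref{lem:prod}, any rl-automaton for $L$ witnesses (3).
\end{proof}

Propositions~\ref{prop:term} and~\ref{prop:flat} show that each of the
four statements below is equivalent to \eqref{eq:B}.  This proves
\cite[Theorem~5.21]{FG12}.

\begin{thm}[Main Theorem]
  \label{thm:main}
  For every $\infty$-effective complete WSTS $\Sys$ and every state
  $s_0$, these four statements are equivalent:
  \begin{enumerate}[\upshape(1)]
  \item $(\Sys, s_0)$ is clover-flattable;
  \item $(\Sys, s_0)$ is weakly clover-flattable;
  \item $(\Sys, s_0)$ is strongly clover-flattable;
  \item $\Clover_\Sys(s_0)$ terminates.  \qed
  \end{enumerate}
\end{thm}

\subsection{Cover-Flattability}

Condition \eqref{eq:B} also shortens the passage from clovers to covers.
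Let $\Xys = (X, F, \leq)$ be a WSTS, not necessarily complete, and let
$x_0 \in X$.  The pair $(\Xys, x_0)$ is (weakly, strongly)
\emph{cover-flattable} if it satisfies the corresponding clause of
Definition~\ref{defn:flattable} with monotonic flattenings in place of
continuous ones, and with $\dc$ in place of $\cl$ everywhere, including
in $C$.  (For the strong form, \cite{FG12} omits the outer $\dc$.  This
changes nothing, as $\pi_1$ maps downward-closed sets to downward-closed
sets.)

The states of the \emph{completion} $\widehat\Xys$ \cite{FG09} are the
ideals of $X$, that is, its directed downward-closed subsets.  They are
ordered by inclusion, and least upper bounds of directed families are
unions.  Each $f \in F$ acts on the ideals $I$ that meet $\dom f$, by $I
\cdot f = \dc f\langle I\rangle$.  Write $\eta(x)$ for the ideal $\dc
x$.

\begin{cor}
  \label{cor:cover}
  Assume that $\widehat\Xys$ is an $\infty$-effective complete WSTS.
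  Then the three forms of cover-flattability of $(\Xys, x_0)$, the three
  forms of clover-flattability of $(\widehat\Xys, \eta(x_0))$, and the
  termination of $\Clover_{\widehat\Xys}(\eta(x_0))$ are all equivalent.
\end{cor}
\begin{proof}
  The proofs of \eqref{eq:image}, Lemma~\ref{lem:prod} and
  Proposition~\ref{prop:flat} apply to monotonic flattenings, with $\dc$
  for $\cl$.  The inclusion $h\langle \dc E\rangle \subseteq \dc
  h\langle E\rangle$ replaces Lemma~\ref{lem:cont}, and the product only
  needs to be an ordered system.  So each form of cover-flattability
  says that
  \begin{equation}
    \label{eq:Bcover}
    x_0 \cdot F^* \subseteq \dc (x_0 \cdot L)
    \quad\text{for some rlre $L$.}
  \end{equation}
  By monotonicity, $\eta(x) \cdot f$ is defined exactly when $x \cdot f$
  is, and then equals $\eta(x \cdot f)$.  Thus $\eta(x_0) \cdot K =
  \eta\langle x_0 \cdot K\rangle$ for all $K \subseteq F^*$.

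  Next, for $Y \subseteq X$, we have $\eta(x) \in \cl(\eta\langle
  Y\rangle)$ if and only if $x \in \dc Y$.  The ``if'' part holds
  because $\eta$ is monotonic.  For the other part, the ideals
  containing $x$ form an open neighborhood of $\eta(x)$, which must meet
  $\eta\langle Y\rangle$.

  Hence \eqref{eq:Bcover} is condition \eqref{eq:B} for $(\widehat\Xys,
  \eta(x_0))$, and Propositions~\ref{prop:term} and~\ref{prop:flat}
  apply.
\end{proof}

The completion of $\Xys$ is a complete WSTS precisely when $\Xys$ is a
so-called $\omega^2$-WSTS \cite[Theorem~4.4]{FG12}.  So
Corollary~\ref{cor:cover} is the equivalence stated in
\cite[Theorem~5.26]{FG12}.

\section{Conclusion and Perspectives}

On $\infty$-effective complete WSTS, the termination theorem rests on two
inclusions.  Continuity of the transitions keeps each stage of the
procedure inside the closure of what some rlre reaches.  Fairness and
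well-ordering force an infinite execution to dominate, at a finite
stage, what any given rlre reaches.

The second inclusion needs only the absence of infinite antichains
(Remark~\ref{rem:fac}).  It would be interesting to know which natural
well behaved transition systems \cite{BFM17} have completions that are
functional, have no infinite antichain, and admit computable
accelerations, since Proposition~\ref{prop:term} applies to those.

\end{document}
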